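\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\post}{\mathrm{post}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\LARGE\bf Clock resolution of supervisors for one-clock timed automata with reinitialized observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with partially observed one-clock timed automata with closed guards in which every observable transition resets the clock. To estimate the state of such a plant, it is enough to compare the delays after observations with integers. We ask how finely time must be measured to keep the plant nonblocking by enabling and disabling events. Integer resolution is enough if all controllable events are observable. If the plant has no unobservable cycle, a finite supervisor exists whenever any supervisor does, and existence is EXPSPACE-complete. The worst-case number of ticks per time unit is then $2^{\Theta(M)}$ for plants of a fixed, sufficiently large size with largest constant $M$. If, in addition, unobservable controllable transitions reset the clock and all resets are to single values, these answers become NEXPTIME-complete and $\Theta(M)$. With unobservable cycles, existence is undecidable and the resolution has no computable bound, even if there is one controllable event and every transition resets the clock to zero.
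\end{abstract}

\section{Introduction}

For logical \emph{discrete event systems} (DES), estimation and control are closely tied. A supervisor enables and disables events on the basis of what it has observed \cite{RW,LW}, and a safe and nonblocking supervisor can be synthesized, whenever one exists, from a finite structure built on state estimates \cite{YL}.

The situation is different for \emph{timed automata} \cite{AD}. Control under partial observation is undecidable, and it becomes decidable when the clocks and the granularity of the controller are fixed in advance \cite{BDMP}. Bounding only the number of locations of the controller is not enough \cite{PF}. Another decidable case is obtained by letting the controller react only to changes in a given finite set of observations \cite{CDLLR}. The existence of a suitable sampling rate is undecidable in general \cite{CHR}, and so are timed games whose winning condition is given by a nondeterministic one-clock automaton \cite{LLPP}.

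The works closest to ours concern opacity. In \cite{ADLL}, a controller switches the set of enabled events at real time instants. Enforcing execution-time opacity in this way is undecidable for one clock, and a variant that abstracts from the switching instants is decidable. In \cite{ADL}, enforcing opacity under buffered observations is shown to be undecidable. It is decidable if the number of switches per time unit is bounded in advance, or if the controllable events are observable and distinguishable.

On the estimation side, Gao, Lefebvre, Seatzu, Li and Giua \cite{Gao} study one-clock automata with \emph{reinitialized observations} (RO), i.e., automata in which each observable transition resets the clock. They propose an offline observer that compares the time since the last observation with integer bounds, and they name feedback control as an intended application.

This paper asks whether a clock that is fine enough to observe such a plant is also fine enough to control it. The difficulty comes from events that are controllable and unobservable, which we call \emph{hidden}. When the supervisor enables or disables a hidden event, it learns something about what can happen before and after that instant. The switch thus acts as an observation that does not reset the clock of the plant.

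We measure a supervisor by its \emph{resolution}, the number of ticks into which it divides a time unit. Table~\ref{tab} gives the results. Assumption NC excludes unobservable cycles. Assumption RH says that hidden transitions reset the clock and that all resets are to single values. In contrast with \cite{BDMP,ADL}, the decidable cases allow hidden events and place no prior bound on the granularity or on the switching rate. The bounds are consequences, and their growth in the largest constant is optimal. The undecidability result needs no objective other than nonblockingness, and it holds for deterministic real-time automata \cite{Dima} with one controllable event.

\begin{table}[t]
\caption{Nonblocking supervision under Assumption RO. Here $n$ is the size of the automaton and $M$ is its largest constant, written in binary. The $\Omega$-bounds hold for a fixed $n$.}\label{tab}
\centering\small
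\begin{tabular}{llll}
\toprule
Further assumptions & Sufficient resolution & Worst case & Existence\\
\midrule
no hidden event & $1$ & $1$ & not studied here\\
NC and RH & $O(n^2M)$ & $\Omega(M)$ & NEXPTIME-complete\\
NC & $2^{O(n^6M)}$ & $2^{\Omega(M)}$ & EXPSPACE-complete\\
RH, or none & \multicolumn{2}{c}{no computable bound} & undecidable\\
\bottomrule
\end{tabular}
\end{table}

Several ideas in the proofs are borrowed. Sets of pending obligations come from \cite{MH} and are used under partial observation in \cite{CD}. Rounding the runs of automata with closed guards goes back to \cite{HMP}. Stacking the unit intervals of a bounded time domain is the method of \cite{ORW}. Together with our Theorem~\ref{thm:cert}, the logic decided there would already give decidability under NC, though with a non-elementary bound. Making a controller write a solution of Post's problem inside one time unit also underlies the reduction in \cite{ADL}.

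Section~\ref{sec:back} recalls the model and Section~\ref{sec:prob} states the problem. Section~\ref{sec:cert} reduces it to the choice of a schedule between two observations. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} lists some open questions.

\section{Background}\label{sec:back}

We denote by $\mathbb{I}_c$ the set of real intervals $[a,b]$ with integer endpoints $0\le a\le b$.

\begin{definition}[\cite{Gao}]
A \emph{timed finite automaton} (TFA) is a tuple $G=(X,E,\Delta,\Gamma,Reset,X_0)$. It consists of finite sets $X$ of discrete states and $E$ of events, a set of transitions $\Delta\subseteq X\times E\times X$, guards $\Gamma:\Delta\to\mathbb{I}_c$, resets $Reset:\Delta\to\mathbb{I}_c\cup\{id\}$, and a nonempty set $X_0\subseteq X$ of initial states.\hfill$\square$
\end{definition}

A \emph{timed state} is a pair $(x,\theta)\in X\times\R_{\ge0}$, where $\theta$ is the clock value. At time $t$ it is convenient to record the \emph{origin} $s=t-\theta$ of the clock, which does not change while time passes. A \emph{run} is a sequence
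\[
(x_{(0)},s_0,t_0)\xrightarrow{e_1}(x_{(1)},s_1,t_1)\xrightarrow{e_2}\cdots\xrightarrow{e_l}(x_{(l)},s_l,t_l),\qquad l\ge0,
\]
such that each $\delta_j=(x_{(j-1)},e_j,x_{(j)})$ belongs to $\Delta$ and
\begin{itemize}
\item $t_{j-1}\le t_j$ and $t_j-s_{j-1}\in\Gamma(\delta_j)$;
\item $s_j=s_{j-1}$ if $Reset(\delta_j)=id$, and $t_j-s_j\in Reset(\delta_j)$ otherwise.
\end{itemize}
We say that $\delta_j$ \emph{fires} at time $t_j$. A transition $\delta$ is \emph{resetting} if $Reset(\delta)\ne id$. A run is \emph{initial} if $x_{(0)}\in X_0$ and $s_0=t_0=0$.

The \emph{size} of $G$ is $n=|X|+|E|+|\Delta|$. We write $M$ for the largest constant in its guards and resets, or $M=1$ if all are zero. In complexity statements, constants are written in binary. A TFA is \emph{deterministic} if it has one initial state, its reset intervals are points, and transitions with the same source and event have disjoint guards.

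\begin{example}\label{ex:plant}
Consider a TFA with initial state $x_0$ in which every transition resets the clock to $0$. For $j,k\in\{1,2,3,4\}$ with $k\ne j$, its transitions and guards are
\[
x_0\xrightarrow{a_j,\,[0,0]}x_j\xrightarrow{c_j,\,[0,1]}x'_j\xrightarrow{c_k,\,[0,0]}x_5 .
\]
An initial run reaches $x_5$ exactly when two different events $c_j$ and $c_k$ occur at the same instant.\hfill$\square$
\end{example}

\section{Problem Statement}\label{sec:prob}

A \emph{plant} is a TFA with a set $X_m\subseteq X$ of marked states, a set $E_o\subseteq E$ of observable events and a set $E_c\subseteq E$ of controllable events. The events of $E_c\setminus E_o$ are \emph{hidden}. A transition inherits these attributes from its event. The \emph{observed word} of a run is the sequence of pairs $(e_j,t_j)$ with $e_j\in E_o$. The following assumption of \cite{Gao} is in force throughout the paper.

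\begin{assumption}[RO: Reinitialized observations]
Every observable transition is resetting.\hfill$\square$
\end{assumption}

\begin{definition}
A \emph{schedule} is a map $u:\R_{\ge0}\to2^E$ with $E\setminus E_c\subseteq u(t)$ for all $t$, such that every bounded interval splits into finitely many intervals, possibly points, on which $u$ is constant. A \emph{supervisor} $S$ assigns a schedule $S(\sigma_o)$ to each observed word $\sigma_o$.

An initial run is \emph{admitted} by $S$ if $e_j\in S(\sigma_o)(t_j-t')$ for each $j$. Here $\sigma_o$ is the word observed before step $j$, and $t'$ is its last time stamp, or $0$ if it is empty. The supervisor is \emph{nonblocking} if every admitted run is a prefix of an admitted run that ends in a marked state.\hfill$\square$
\end{definition}

Nonblockingness is thus required of runs, as in the language-based theory. It is not required after arbitrary idling, since a TFA has no invariants and can idle past all its guards. A forbidden state can be modelled by unmarking it and deleting its output transitions, so safety needs no separate treatment.

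\begin{definition}
For an integer $N\ge1$, the \emph{$N$-regions} are the points $\{j/N\}$ and the open intervals $(j/N,(j+1)/N)$, where $j\in\mathbb{Z}$. A function of a real variable has \emph{resolution} $N$ if it is constant on each $N$-region of its domain. A supervisor has resolution $N$ if all its schedules do. We denote by $N(G)$ the least resolution of a nonblocking supervisor for $G$, and set $N(G)=\infty$ if there is none.\hfill$\square$
\end{definition}

The goal is to decide whether a nonblocking supervisor exists and, if so, to bound $N(G)$.

\begin{example}
In Example~\ref{ex:plant}, let $E_o=\emptyset$, $E_c=\{c_1,\dots,c_4\}$ and $X_m=\{x_0,x'_1,\dots,x'_4\}$. Let $U_j\subseteq[0,1]$ be the set of instants at which $c_j$ is enabled. The supervisor is nonblocking exactly when the four sets $U_j$ are nonempty and pairwise disjoint. Since $[0,1]$ consists of $2N+1$ $N$-regions, $N(G)=2$.\hfill$\square$
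\end{example}

The next two assumptions are used only where they are stated.

\begin{assumption}[NC: No unobservable cycle]
The unobservable transitions form an acyclic graph on $X$.\hfill$\square$
\end{assumption}

\begin{assumption}[RH: Reinitialized hidden events]
Every hidden transition is resetting, and every reset interval of the plant is a single point.\hfill$\square$
\end{assumption}

\section{Estimates and certificates}\label{sec:cert}

This section shows that a supervisor needs only finite memory from one observation to the next. All the difficulty lies in the choice of the schedules.

\begin{definition}
An \emph{entry} is a pair $(x,[0,0])$ with $x\in X_0$, or a pair $(x',Reset(\delta))$ with $\delta=(x,e,x')$ observable. The latter is called the entry of $\delta$. The timed states of an entry $(x,I)$ are the pairs $(x,\theta)$ with $\theta\in I$. An \emph{estimate} is a set of entries, and $B_0=\{(x,[0,0])\mid x\in X_0\}$.\hfill$\square$
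\end{definition}

\begin{definition}
A \emph{stage run} from an estimate $B$ under a schedule $u$ is a run that starts at time $0$ in a timed state of an entry of $B$, satisfies $e_j\in u(t_j)$ for all $j$, and has no observable event except possibly the last one. It is \emph{silent} if it has no observable event. It is \emph{complete} if it ends with an observable event or in a marked state.

For $e\in E_o$, the estimate $\post(B,u,e,t)$ consists of the entries of the transitions labeled $e$ that fire at time $t$ in some stage run from $B$ under $u$. A stage run that ends with $e$ at time $t$ is said to \emph{produce} this estimate.\hfill$\square$
\end{definition}

\begin{definition}
Let $W$ be a set of nonempty estimates with $B_0\in W$. Let $r$ assign a natural number to each pair $(B,i)$ with $i\in B\in W$. A schedule $u$ is \emph{valid} for $(B,i)$ if the stage runs from $B$ under $u$ satisfy the following conditions.
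\begin{itemize}
\item[(C1)] Every estimate that they produce belongs to $W$.
\item[(C2)] Every silent one is a prefix of a complete one.
\item[(C3)] One of them starts in a timed state of $i$ and either is silent and ends in a marked state, or ends with an observable transition with entry $i'$ and produces an estimate $B'$ such that $r(B',i')<r(B,i)$.
\end{itemize}
We call $(W,r)$ a \emph{certificate} if every pair $(B,i)$ has a valid schedule.\hfill$\square$
\end{definition}

A valid schedule keeps every run alive until it is marked or observed, and it lets one chosen entry make progress. Different entries may need different schedules, so the supervisor has to serve them in turn.

\begin{theorem}\label{thm:cert}
A plant satisfying RO has a nonblocking supervisor if and only if it has a certificate. Given a certificate and one valid schedule for each pair, there is a nonblocking supervisor that uses only these schedules and has at most $3^n$ memory states. Its memory is updated at each observation as a function of the new estimate.
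\end{theorem}

\begin{proof}
\textit{(if)} A memory state is a pair $(B,O)$ with $\emptyset\ne O\subseteq B\in W$, and the initial one is $(B_0,B_0)$. There are at most $n$ entries, hence at most $3^n$ such pairs. In state $(B,O)$, fix $i\in O$ with least $r(B,i)$ and apply the valid schedule $u$ for $(B,i)$. For each $j\in B$, fix a complete stage run $\rho_j$ under $u$ that starts in a timed state of $j$. Such runs exist by (C2), and we take $\rho_i$ as in (C3).

Suppose that $e$ is observed after a delay $t$. The new estimate is $B'=\post(B,u,e,t)$. Along admitted runs it contains the entry of the transition just fired, and it belongs to $W$ by (C1). Let $O'$ be the set of entries of the last transitions of those runs $\rho_j$, $j\in O$, that produce $B'$. The new memory state is $(B',O')$ if $O'\ne\emptyset$. Otherwise it is $(B',B')$, and we call the update a \emph{refill}.

Any update other than a refill decreases the pair $(|O|,\min_{j\in O}r(B,j))$ in the lexicographic order. Indeed $|O'|\le|O|$, and in case of equality $\rho_i$ produces $B'$, so the minimum decreases by (C3).

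Now take an admitted run. By (C2) it can be extended to a marked state or through an observable transition. In the second case, let $j$ be the entry of that transition. Choose the reset value so that the run $\rho_j$ of the new memory state can be appended, append it, and repeat. The process stops when the appended run is silent, and a marked state has then been reached. Suppose that it never stops. Then a refill eventually occurs, after which the current entry $j$ belongs to $O$. But if $j\in O$, following $\rho_j$ causes no refill and leads to an entry in $O'$. From then on the lexicographic pair decreases forever, which is impossible.

\textit{(only if)} Let $S$ be nonblocking. To the observed word $\sigma_o$ of an admitted run, associate the estimate $B(\sigma_o)$ obtained from $B_0$ by applying $\post$ along $\sigma_o$ with the schedules of $S$. By RO, the clock can take any value of the reset interval after an observable transition, whatever happened before. By induction, the timed states of $B(\sigma_o)$ are therefore exactly those in which an admitted run can be at the step that completes $\sigma_o$.

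Let $W$ be the set of these estimates. For $i\in B\in W$, consider all words $\sigma_o$ with $B(\sigma_o)=B$, and all continuations admitted after $\sigma_o$ that lead from a timed state of $i$ to a marked state. Since $S$ is nonblocking, there is at least one. Let $r(B,i)$ be the least number of observable events in such a continuation, and let $\sigma_o$ attain this minimum. Then $S(\sigma_o)$ satisfies (C1) by the definition of $W$ and (C2) by nonblockingness. The minimal continuation, cut after its first observable event if it has one, gives (C3).
\end{proof}

We next introduce the transformations of time that are used to simplify schedules.

\begin{definition}
A \emph{retiming} is a nondecreasing map $f:\R\to\R$ such that $f(0)=0$ and $f(t+1)=f(t)+1$ for all $t$. It acts on a run by replacing each triple $(x,s,t)$ with $(x,f(s),f(t))$.\hfill$\square$
\end{definition}

Let $H=|X|M+1$. Under NC, a stage run has at most $|X|$ events, and each of them occurs after a delay of at most $M$. Hence all its events occur before time $H$.

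\begin{lemma}\label{lem:ret}
Let $f$ be a retiming and let $u,u'$ be schedules.
\begin{itemize}
\item[(i)] If $u(t)\subseteq u'(f(t))$ for all $t\ge0$, then $f$ maps each stage run under $u$ to a stage run under $u'$ with the same starting entry and the same transitions.
\item[(ii)] If $u$ has resolution $N$, the times at which a given transition fires in stage runs from $B$ form a union of $N$-regions. In particular, $\post(B,u,e,\cdot)$ has resolution $N$.
\item[(iii)] Assume NC. If $u$ is valid for $(B,i)$ and its switching instants in $[0,H)$ have fewer than $N$ distinct nonzero fractional parts, then $(B,i)$ has a valid schedule of resolution $N$ that is constant on $[H,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For integers $a,b$, the inequalities $s+a\le t\le s+b$ imply $f(s)+a\le f(t)\le f(s)+b$. So all conditions in the definition of a stage run are preserved.

(ii) Any point of an $N$-region can be sent to any other point of that region by a bijective retiming that fixes the multiples of $1/N$. Such a retiming preserves $u$, and (i) applies.

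(iii) Make $u$ constant on $[H,\infty)$, which changes no stage run. Choose a bijective retiming $f$ that sends the given fractional parts to multiples of $1/N$. By (i), applied to $f$ and to $f^{-1}$, the map $f$ is a bijection between the stage runs under $u$ and those under $u\circ f^{-1}$. Corresponding runs produce the same estimate, so (C1)--(C3) are preserved.
\end{proof}

Applied to the schedule that enables every event at all times, part (ii) says that estimation alone needs only resolution $1$.

\section{Synthesis of supervisors}\label{sec:upper}

We consider in turn the first three rows of Table~\ref{tab}. Under NC, condition (C2) is equivalent to the following one, because stage runs have bounded length.
\begin{itemize}
\item[(C2$'$)] Every silent stage run from $B$ ends in a marked state or can be extended by one event.
\end{itemize}

\subsection{Synthesis without hidden events}

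The first case is the timed counterpart of the classical situation in which controllable events are observable \cite{LW}.

\begin{proposition}\label{prop:one}
If a plant satisfies RO and $E_c\subseteq E_o$, and it has a nonblocking supervisor, then $N(G)=1$.
\end{proposition}

\begin{proof}
Take a certificate and a valid schedule $u$ for $(B,i)$. Silent stage runs do not depend on the schedule. So $\post(B,u',e,t)$ takes the same value $B_{e,t}$ for all schedules $u'$ with $e\in u'(t)$, and $t\mapsto B_{e,t}$ has resolution $1$ by Lemma~\ref{lem:ret}(ii). Let $u^*$ enable $e\in E_c$ at time $t$ exactly when $B_{e,t}\in W$. By (C1) for $u$, every stage run under $u$ is a stage run under $u^*$. This gives (C2) and (C3) for $u^*$. Condition (C1) holds by definition for controllable events and is inherited from $u$ for the others. Theorem~\ref{thm:cert} completes the proof.
\end{proof}

\subsection{Synthesis with reinitialized hidden events}

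Under RH, only the first and the last opportunity for each transition in each time unit have to be preserved.

\begin{proposition}\label{prop:lin}
Assume RO, NC and RH. If $(B,i)$ has a valid schedule, then it has one of resolution $2nH$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:ret}(iii), there is a valid schedule $u$ of some resolution $N_0$. For $e\in E$, let $U_e=\{t\in[0,H)\mid e\in u(t)\}$. For a resetting transition $\delta$, let $R_\delta$ be the set of times at which $\delta$ fires in stage runs from $B$ under $u$. Let $Y$ range over the sets $U_e$ and $R_\delta$, all of which are unions of $N_0$-regions.

For each $Y$ and each integer $k$ with $Y\cap[k,k+1)\ne\emptyset$, choose a point in the first and a point in the last $N_0$-region of this intersection. Also choose $0$, $1/2$ and the event times of a run that satisfies (C3). At most $2nH$ points have been chosen. Let $K$ be the set of their integer translates. Define the retiming $f$ that fixes the integers and sends each $t\in(k,k+1)$ to the nearest point of $K\cap(k,k+1)$, with ties broken to the left. It fixes $K$ and maps each $1$-region into itself. We prove that $u'=u\circ f$ is valid. Its switching instants have fewer than $2nH$ nonzero fractional parts, so the proposition then follows from Lemma~\ref{lem:ret}(iii).

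We first show that, for all real $t$ and integers $a\le b$,
\begin{equation}\label{eq:lift}
Y\cap[f(t)+a,f(t)+b]\ne\emptyset\ \Longrightarrow\ f(t')\in Y\text{ for some }t'\in[t+a,t+b].
\end{equation}
Write $[\alpha,\beta]$ for the interval on the left, so that $\alpha,\beta\in K$. Let $y\in Y\cap[\alpha,\beta]$ and $k=\lfloor y\rfloor$. We claim that $y$ can be taken in $K$. This is clear if $a=b$. Otherwise $[\alpha,\beta]$ contains $[k,y]$ or $[y,k+1)$. In the first case, let $y_0$ be the point chosen in the first region of $Y\cap[k,k+1)$. Either $y_0\in[\alpha,\beta]$, or $y\le\beta<y_0$, and then $\beta$ lies in that first region and hence in $Y$. The second case is symmetric, using the last region and $\alpha$. So let $y\in K$. If $y=\alpha$ or $y=\beta$, take $t'=t+a$ or $t'=t+b$, respectively. Otherwise $f(t+a)<f(y)<f(t+b)$, and we take $t'=y$. This proves \eqref{eq:lift}.

Define $R'_\delta$ like $R_\delta$, with $u'$ in place of $u$. We claim that $R'_\delta=f^{-1}(R_\delta)$. Since $f$ maps stage runs under $u'$ to stage runs under $u$, we have $R'_\delta\subseteq f^{-1}(R_\delta)$. For the converse, use induction on the position of the source of $\delta$ in a topological order of the unobservable transitions. Take a stage run under $u$ that ends by firing $\delta$ at time $f(t)$. The event of $\delta$ then belongs to $u'(t)$. Consider the part of the run after the preceding resetting transition $\delta'$, or the whole run if there is none. By RH, this part starts with an integer clock value $\theta$, and its transitions before $\delta$ are uncontrollable. If its guards are $[a_1,b_1],\dots,[a_l,b_l]$, the durations that they allow form the interval
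\[
[a,b]=[\max(\theta,a_1,\dots,a_l)-\theta,\ b_l-\theta].
\]
If there is no $\delta'$, then $f(t)\in[a,b]$, hence $t\in[a,b]$ and $t\in R'_\delta$. Otherwise $R_{\delta'}$ meets $[f(t)-b,f(t)-a]$. By \eqref{eq:lift} and the induction hypothesis, $R'_{\delta'}$ meets $[t-b,t-a]$, and again $t\in R'_\delta$.

It follows that $\post(B,u',e,t)=\post(B,u,e,f(t))$, which gives (C1). The run chosen for (C3) has its event times in $K$, so it also satisfies (C3) under $u'$.

For (C2$'$), take a silent stage run under $u'$ that ends in an unmarked state. If its last transition is not resetting, then that transition is uncontrollable, and we postpone it to the upper end of its guard. Any event that extends the postponed run also extends the original one. We may therefore assume that the run ends at a time $t$ with an integer clock value $\theta$. Its image under $f$ ends at time $f(t)$ with the same clock value, and it can be extended under $u$ by a transition $\delta$ with some event $e$. So $U_e$ meets $[f(t)+a,f(t)+b]$, where $[a,b]=(\Gamma(\delta)-\theta)\cap\R_{\ge0}$. By \eqref{eq:lift}, $\delta$ also extends the run under $u'$.
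\end{proof}

\subsection{Synthesis with arbitrary hidden events}

We now assume only RO and NC. A run may then compare the times of two hidden events within a time unit, and first and last opportunities no longer suffice. We first pass to a discrete time domain.

Let $u$ have resolution $N$ and put $L=3N$. The \emph{grid} is the set of multiples of $1/L$, so every open $N$-region contains two grid points. A \emph{grid run} is a stage run whose times and origins all lie on the grid.

\begin{lemma}\label{lem:grid}
A schedule $u$ of resolution $N$ satisfies (C1), (C2$'$) and (C3) if and only if it satisfies them when only grid runs are considered, both in the conditions and in the definition of $\post$.
\end{lemma}

\begin{proof}
Let $g$ be the retiming that fixes the multiples of $1/N$ and sends each point of an open $N$-region to the nearer of its two grid points, with ties broken to the left. It fixes the grid, and by Lemma~\ref{lem:ret}(i) it maps stage runs to grid runs. Hence grid runs give the correct value of $\post$ at grid times. Together with Lemma~\ref{lem:ret}(ii), this proves the claim for (C1) and (C3).

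If (C2$'$) holds, applying $g$ to an extension of a grid run shows that it holds for grid runs. Suppose that (C2$'$) fails for a run ending in $(x,s,t)$. Since each open $N$-region contains two grid points, some bijective retiming $h$ fixes the multiples of $1/N$ and sends both $s$ and $t$ to the grid. It permutes the stage runs, so (C2$'$) also fails for a run ending in $(x,h(s),h(t))$. Applying $g$ gives a grid run with the same last triple, and this run cannot be extended either.
\end{proof}

On $[0,H)$, the schedule is described by the word $w_0\cdots w_{L-1}$ with letters
\[
w_p=\big(u(k+p/L)\big)_{0\le k<H}.
\]
The words that arise in this way are those with $w_{3j+1}=w_{3j+2}$ for all $j$. We shall check validity by reading this word with a memory that does not depend on $L$.

The constants of $G$ and $0$ cut $\R$ into $O(n)$ points and open intervals, which we call \emph{zones}. For a grid time $t\in[0,H)$, let $R(t)$ be the set of resetting transitions that fire at $t$ in some grid run from $B$.

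\begin{definition}
For a grid time $t\in[0,H)$ and a zone $z$, the \emph{layer} $\Lambda(t,z)$ is the graph on $X\cup\{\bot,\top\}$ with the following edges:
\begin{itemize}
\item $\bot\to x$, if $t=0$ and $z\subseteq I$ for some $(x,I)\in B$, or if $z\subseteq Reset(\delta)$ for some unobservable $\delta\in R(t)$ with target $x$;
\item $x\to x'$, if some $\delta=(x,e,x')$ has $Reset(\delta)=id$, $e\in u(t)$ and $z\subseteq\Gamma(\delta)$;
\item $x\to\top$, if $x\in X_m$, or if some $\delta=(x,e,x')$ has $e\in u(t)$ and $z\subseteq\Gamma(\delta)$.
\end{itemize}
Edges of the first two kinds are \emph{event edges}. In a \emph{sequence} of layers, each vertex also has a \emph{waiting edge} to its copy in the next layer. For a grid point $s\in[-M,H)$, the graph $\mathcal G_s$ is the sequence of the layers $\Lambda(t,z)$, where $t$ runs through the grid times in $[0,H)$ and $z$ is the zone of $t-s$. A vertex of $\mathcal G_s$ is \emph{reached} if there is a path to it from the vertex $\bot$ of the first layer.\hfill$\square$
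\end{definition}

The graph $\mathcal G_s$ describes the parts of runs during which the origin is $s$. By splitting a run at its last reset, we see that $x$ is reached at time $t$ in $\mathcal G_s$ exactly when some silent grid run ends in $(x,s,t')$ with $t'\le t$. Likewise, the last triples of silent grid runs correspond to the heads of the event edges whose tails are reached. This yields two facts.
\begin{itemize}
\item[(F1)] A resetting transition $\delta=(x,e,x')$ belongs to $R(t)$ if and only if $e\in u(t)$ and $x$ is reached at time $t$ in some $\mathcal G_s$ with $t-s\in\Gamma(\delta)$.
\item[(F2)] Condition (C2$'$) holds for grid runs if and only if, in every $\mathcal G_s$, the head of each event edge with a reached tail has a path to the vertex $\top$ of the last layer.
\end{itemize}
Moreover, (F1) determines $R$. Indeed, suppose that the graphs are built from an arbitrary family of sets $R(t)$. Whether $x$ is reached depends on this family only through transitions whose source strictly precedes $x$ in the acyclic graph of unobservable transitions. By induction along that graph, only one family satisfies (F1).

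\begin{definition}
The \emph{summary} of a sequence of layers has two parts. The first is the reachability relation from its first layer to its last layer. The second is the set of pairs $(\mathit{In},\mathit{Out})$ given by its event edges. Here $\mathit{In}$ is the set of vertices of the first layer with a path to the tail of the edge, and $\mathit{Out}$ is the set of vertices of the last layer reachable from its head. The empty sequence has the identity relation and no pairs.\hfill$\square$
\end{definition}

\begin{lemma}\label{lem:sum}
A summary can be written with $O(n^4)$ bits, whatever the length of the sequence. The summary of a concatenation can be computed in polynomial time from the summaries of its two parts.
\end{lemma}

\begin{proof}
Consider the copies of one event edge $v\to v'$ in successive layers. Because of the waiting edges, $\mathit{In}$ can only grow and $\mathit{Out}$ can only shrink from one copy to the next. So these copies give $O(n)$ different pairs. In total there are $O(n^3)$ pairs of $O(n)$ bits each.

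For a concatenation, compose the two relations. In each pair of the first part, replace $\mathit{Out}$ by its image under the second relation. In each pair of the second part, replace $\mathit{In}$ by its inverse image under the first relation.
\end{proof}

\begin{proposition}\label{prop:exp}
Assume RO and NC. If $(B,i)$ has a valid schedule, then it has one of resolution $2^{O(n^6M)}$. Given $W$ and $r$ as read-only tables, the existence of a valid schedule can be decided in nondeterministic space polynomial in $n$ and $M$.
\end{proposition}

\begin{proof}
We attach a \emph{record} to each position $p$ of the word. It contains the letter $w_p$, the value of $p$ modulo $3$, a flag for $p=0$, and a guess for each set $R(k+p/L)$, $0\le k<H$. These data determine the layers $\Lambda(k+p/L,z)$. For each $k$ and $z$, the record also contains the summaries of the two sequences
\[
\big(\Lambda(k+q/L,z)\big)_{0\le q<p}\qquad\text{and}\qquad\big(\Lambda(k+q/L,z)\big)_{p<q<L}.
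\]
Call a condition \emph{local} if it is a conjunction of tests on single records, on pairs of consecutive records, and on the first and the last record. By Lemma~\ref{lem:sum}, the correctness of the summaries is local. So is the requirement that the word describes a schedule of resolution $L/3$.

\emph{Checking (C2$'$).} Let $s=m+q/L$, with $m$ an integer and $0\le q<L$. For $t=k+p/L$, the clock value $t-s$ lies in $(k-m-1,k-m)$ if $p<q$, equals $k-m$ if $p=q$, and lies in $(k-m,k-m+1)$ if $p>q$. Hence $\mathcal G_s$ is a concatenation of $3H$ sequences whose summaries are known from the record at $q$. The condition in (F2) says that the summary of $\mathcal G_s$ has no pair with $\bot\in\mathit{In}$ and $\top\notin\mathit{Out}$. This is a test on the record at $q$, to be made for each $m$.

\emph{Checking the guess for $R$.} Fix $k$ and $z$. Let $V(p)$ be the set of vertices reached at time $t=k+p/L$ in some $\mathcal G_s$ with $t-s\in z$. To test (F1), it suffices to know these sets. Write $s=m+q/L$ as above. The contribution of $q=p$ to $V(p)$ is known from the record at $p$. Each record $q$ also determines the following two sets:
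\begin{itemize}
\item $A^+(q)$, the vertices reached at time $k+q/L$ in some $\mathcal G_{m+q/L}$ with $(k-m,k-m+1)\subseteq z$;
\item $A^-(q)$, the vertices reached at time $k-1/L$ in some $\mathcal G_{m+q/L}$ with $(k-m-1,k-m)\subseteq z$, where only $\bot$ counts as reached at time $-1/L$.
\end{itemize}
Let $\Lambda_p$ be the reachability relation inside $\Lambda(k+p/L,z)$, acting on sets of vertices from the right. Define
\begin{align*}
V^+(0)&=\emptyset, & V^+(p)&=\big(V^+(p-1)\cup A^+(p-1)\big)\Lambda_p,\\
V^-(L-1)&=\emptyset, & V^-(p)&=V^-(p+1)\cup A^-(p+1).
\end{align*}
Taking images commutes with unions. So the contribution of all $q<p$ to $V(p)$ is $V^+(p)$, and that of all $q>p$ is $V^-(p)\Lambda_0\cdots\Lambda_p$. The product $\Lambda_0\cdots\Lambda_p$ is known from the record at $p$. We add $V^+(p)$ and $V^-(p)$ to that record for every $k$ and $z$. The recurrences and (F1) are then local, and they hold exactly when the guess and the added sets are correct.

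\emph{Checking (C1) and (C3).} The estimates produced at time $t$ can be read from $R(t)$, so (C1) is local. For (C3), add a second copy of the above data, built with $\{i\}$ in place of $B$. Then (C3) holds exactly when some record shows one of two things. Either a marked state is reached in the second copy, or the second copy of some $R(t)$ contains an observable transition with entry $i'$ such that $r(B',i')<r(B,i)$, where the produced estimate $B'$ is read from the first copy. One more bit, telling whether such a record has already occurred, makes this local.

There are $O(nH)=O(n^2M)$ pairs $(k,z)$, so a record has $O(n^6M)$ bits. By Lemma~\ref{lem:grid}, valid schedules of resolution $N$ correspond to walks with $3N$ vertices, from an allowed first record to an allowed last record, in a graph with $2^{O(n^6M)}$ vertices. This graph does not depend on $N$. By Lemma~\ref{lem:ret}(iii), such a walk exists if any valid schedule does, and a shortest one gives the bound on the resolution. A walk can be guessed one record at a time, and every test uses space polynomial in $n$ and $M$.
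\end{proof}

Algorithm~\ref{alg} collects the steps of the resulting nondeterministic procedure.

\begin{algorithm}
\caption{Existence of a nonblocking supervisor}\label{alg}
\KwIn{A plant satisfying RO and NC}
guess a set $W$ of nonempty estimates with $B_0\in W$\;
guess a number $r(B,i)\le n2^n$ for each $i\in B\in W$\;
\For{each pair $(B,i)$ with $i\in B\in W$}{
guess a valid schedule record by record, and reject if a test fails\;}
accept\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
Consider plants satisfying RO and NC.
\begin{itemize}
\item[(a)] The existence of a nonblocking supervisor is decidable in EXPSPACE. If one exists, there is one of resolution $2^{O(n^6M)}$ that has at most $3^n$ memory states and whose schedules are constant from time $H$ on.
\item[(b)] If RH also holds, the problem is in NEXPTIME, and the resolution in (a) can be taken to be $2nH=O(n^2M)$.
\end{itemize}
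\end{theorem}

\begin{proof}
The statements about supervisors follow from Theorem~\ref{thm:cert} and Propositions~\ref{prop:lin} and~\ref{prop:exp}. Lemma~\ref{lem:ret}(iii) brings all the schedules to a common resolution.

Only the order of the values of $r$ matters, and there are at most $n2^n$ pairs $(B,i)$. So Algorithm~\ref{alg} has an accepting execution exactly when there is a certificate. It uses exponential space, and Savitch's theorem gives (a). Under RH, it suffices to guess $6nH$ records for each pair, and all the tests take exponential time in total. This gives (b).
\end{proof}

By Lemma~\ref{lem:ret}(ii), this supervisor operates in the same way as the observer proposed in \cite{Gao}. It keeps a finite state and looks up the time since the last observation in a finite table of intervals. The next section shows that these intervals may have to be very short.

\section{Lower bounds on the resolution}\label{sec:lower}

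All plants in this section have $E_o=\emptyset$. Assumption RO then holds trivially, and a supervisor is a single schedule. The first subsection shows how a plant can force this schedule to obey a list of rules. The second applies the construction.

\subsection{Pictures}

\begin{definition}
A \emph{picture} over a finite set $\Sigma$ with $m$ columns, $2\le m\le\infty$, is a sequence of functions $y_\nu:[0,1]\to\Sigma$, $0\le\nu<m$. Each $y_\nu$ must have finitely many \emph{pieces}, i.e., maximal intervals on which it is constant. The picture has resolution $N$ if all its columns do. A \emph{rule} is a requirement of one of the following types, where $A\subseteq\Sigma$ and $D\subseteq\Sigma^2$.
\begin{itemize}
\item[(R1)] $y_\nu(\varphi)\in A$ for all $\varphi\in I$, where $I$ is $[0,0]$, $[1,1]$ or $[0,1]$.
\item[(R2)] $y_\nu(\varphi)\in A$ for some $\varphi$.
\item[(R3)] $(y_\nu(\varphi),y_{\nu+1}(\varphi))\in D$ for all $\varphi$.
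\item[(R4)] $(y_\nu(\varphi),y_\nu(\psi))\in D$ for all $\varphi\le\psi$, where $D$ is reflexive.
\item[(R5)] The values of any two consecutive pieces of $y_\nu$ form a pair in $D$, where $D$ is irreflexive.
\item[(R6)] $y_\nu(0)\in A$ for infinitely many $\nu$ (only if $m=\infty$).
\end{itemize}
Rules (R1)--(R5) apply to every $\nu$ for which they make sense, except that (R1) may be restricted to the first or the last column.\hfill$\square$
\end{definition}

\begin{proposition}\label{prop:pic}
Let $\Sigma$, $m$ (in binary, or $\infty$) and a list of rules be given, with at most one rule of type (R5). One can construct in polynomial time a deterministic plant with $E_o=\emptyset$ and the following properties.
\begin{itemize}
\item[(i)] It has a nonblocking supervisor if and only if some picture obeys the rules. For each $N$, the same holds for supervisors and pictures of resolution $N$.
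\item[(ii)] If there is no rule (R5), every transition resets the clock to $0$. If moreover $m=\infty$, there is only one controllable event.
\item[(iii)] If $m<\infty$, the plant is acyclic and has at most three controllable events. For fixed $\Sigma$ and rules, $n$ does not depend on $m$, and $M=\Theta(m)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\Sigma=\{1,\dots,J\}$ and $F=3(2J+1)$. \emph{Frame} $\nu$ starts at time $\nu F$, and its \emph{slot} $j\ge1$ is the interval $[\nu F+3j,\nu F+3j+1]$. Thus slot $2J+1+j$ of one frame is slot $j$ of the next. We use a controllable event $c$, and a second one $c'$ if there is a rule (R5). For a given schedule and frame, let $U_j$ be the set of $\varphi\in[0,1]$ such that $c$ is enabled at time $\nu F+3j+\varphi$. Define $U'_j$ in the same way for $c'$.

\emph{Tests.} A test is a small tree of fresh states, entered at time $\nu F$ with clock value $0$. In the diagrams, $\bullet$ is a marked state and $\circ$ an unmarked one. The event $a$ is uncontrollable, and every transition resets the clock to $0$ unless it carries the label $id$. In (T1) and (T2), there is one $c$-transition for each $j$ in a set $A$ of slots. In (T3) and (T4), we have slots $j<k$ and $d=3(k-j)$.
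\begin{align*}
\text{(T1)}\quad&\bullet\xrightarrow{a,\,I}\circ\xrightarrow{c,\,[3j,3j]}\bullet\\
\text{(T2)}\quad&\circ\xrightarrow{c,\,[3j,3j+1]}\bullet\\
\text{(T3)}\quad&\bullet\xrightarrow{c,\,[3j,3j+1]}\bullet\xrightarrow{c,\,I'}\circ\\
\text{(T4)}\quad&\bullet\xrightarrow{c,\,[3j,3j+1]}\bullet\xrightarrow{c,\,[d-1,d],\,id}\circ\xrightarrow{c',\,[d-1,d]}\bullet
\end{align*}
A test is \emph{passed} if every run inside it that respects the schedule can be extended to a marked state. Passing the tests implies the following conditions.
\begin{itemize}
\item[(T1)] $I\subseteq\bigcup_{j\in A}U_j$.
\item[(T2)] $\bigcup_{j\in A}U_j\ne\emptyset$.
\item[(T3)] There are no $\varphi\in U_j$ and $\psi\in U_k$ with $\psi=\varphi$, $\psi\le\varphi$ or $\psi\ge\varphi$, according as $I'$ is $[d,d]$, $[d-1,d]$ or $[d,d+1]$. If the second event is $c'$ instead of $c$, the same holds with $U'_k$.
\item[(T4)] For all $\varphi\in U_j$ and $\psi\in U_k$ with $\psi\le\varphi$, the set $U'_k$ meets $[\psi,\varphi]$.
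\end{itemize}
For (T3) and (T4), note that after a reset at position $\varphi$ of slot $j$, the clock value at position $\psi$ of slot $k$ is $d+\psi-\varphi$. Conversely, each condition implies that its test is passed, provided that $c$ and $c'$ are disabled outside the slots. Indeed, slots are two time units apart, so a clock value in $[d-1,d+1]$ after such a reset cannot occur in any slot other than $k$.

\emph{Rules as tests.} In each frame, use (T1) and (T3) to require that $U_1,\dots,U_J$ partition $[0,1]$. Define $y_\nu(\varphi)=j$ for $\varphi\in U_j$. Rules (R1) and (R2) are then tests (T1) and (T2). For (R3), use (T3) with equality on the slots $j$ and $2J+1+k$, for each $(j,k)\notin D$. For (R4), each $(j,k)\notin D$ has $j\ne k$, and we use (T3) on these two slots with the appropriate inequality.

For (R5), add the following tests for each $j\in\Sigma$:
\begin{itemize}
\item (T1) with $I=[0,1]$ and $A=(\Sigma\setminus\{j\})\cup\{J+j\}$, which requires $U_j\subseteq U_{J+j}$;
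\item (T3) with equality on $U_k$ and $U'_{J+j}$ for each $(j,k)\notin D$, which requires $(j,y_\nu(\chi))\in D$ for all $\chi\in U'_{J+j}$;
\item (T4) on the slots $k$ and $J+j$, for each $k\in\Sigma\setminus\{j\}$.
\end{itemize}
Suppose that they are passed and that consecutive pieces have values $j$ and $k$. Take $\psi$ in the first piece and $\varphi$ in the second. We obtain $\chi\in[\psi,\varphi]$ with $(j,y_\nu(\chi))\in D$. Since $D$ is irreflexive, $y_\nu(\chi)=k$, so (R5) holds. Conversely, if (R5) holds, the tests are passed with $U_{J+j}=U_j$ and $U'_{J+j}=\{\chi\mid(j,y_\nu(\chi))\in D\}$. For (T4), observe that if $\psi\le\varphi$ lie in different pieces, then the piece after that of $\psi$ meets $[\psi,\varphi]$.

\emph{Starting the tests.} The initial state is marked. To \emph{attach} one state to another means to add a transition to the former from the latter, with guard $[0,0]$ and a fresh uncontrollable event.

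If $m=\infty$, attach to the initial state the tests that concern only column $0$. Attach to it also a marked state with an uncontrollable self-loop of guard $[F,F]$, and attach all other tests to that state. For each rule (R6), attach to the initial state an unmarked state with the same kind of self-loop. From it, for each $j\in A$, let a $c$-transition of guard $[3j,3j]$ lead to a fresh marked state. The run that enters this unmarked state at time $\nu F$ can be completed exactly when $y_{\nu'}(0)\in A$ for some $\nu'\ge\nu$.

If $m<\infty$, use a further controllable event $b$, and attach to the initial state the two branches
\[
\circ\xrightarrow{b,\,[0,0]}\bullet\qquad\text{and}\qquad\bullet\xrightarrow{b,\,[0,(m-2)F]}\circ\xrightarrow{b,\,[F,F]}\bullet .
\]
They force a nonblocking supervisor to enable $b$ at the times $0,F,\dots,(m-1)F$. For each test that concerns the columns $\nu_0,\dots,\nu_1$, attach to the initial state a marked state from which a $b$-transition of guard $[\nu_0F,\nu_1F]$ enters the test.

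In both cases, a nonblocking supervisor passes every test in every frame concerned, so it defines a picture that obeys the rules. Conversely, given such a picture, enable $c$ and $c'$ in the slots as described above, enable $b$ at the times $\nu F$ with $\nu<m$, and disable these events at all other times. This supervisor is nonblocking. Both directions preserve resolution $N$, which proves (i). Properties (ii) and (iii) can be read off the construction.
\end{proof}

\subsection{Undecidability and matching bounds}

An instance of \emph{Post's correspondence problem} (PCP) is a finite list of pairs $(\alpha_i,\beta_i)$ of nonempty words. A \emph{solution word} is a word that equals both $\alpha_{i_1}\cdots\alpha_{i_k}$ and $\beta_{i_1}\cdots\beta_{i_k}$ for some indices $i_1,\dots,i_k$ with $k\ge1$. It is undecidable whether a solution word exists \cite{Sipser}.

\begin{theorem}\label{thm:undec}
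The existence of a nonblocking supervisor is undecidable for deterministic plants with one controllable event and no observable event in which every transition resets the clock to $0$. No computable function of $G$ bounds $N(G)$ on the plants of this class with $N(G)<\infty$.
\end{theorem}

\begin{proof}
Take an instance of PCP and replace each letter $a$ by $a\#$, where $\#$ is a new letter. A concatenation of its words then never has two equal adjacent letters. Let $\Omega$ be the resulting alphabet. The picture will colour $[0,1]$ with letters of $\Omega$, and two heads will read the colouring from left to right.

Define a finite directed graph $Z$ as follows. For each $i$, it has a path with one node for each letter of $\alpha_i$, followed by one node for each letter of $\beta_i$. A node $z$ carries its letter $a(z)$ and a head $\ell(z)$, which is $1$ on $\alpha_i$ and $2$ on $\beta_i$. The last node of each path has an edge to the first node of every path and to an extra node $halt$. The only edge out of $halt$ is a self-loop.

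Let $\Sigma$ consist of the tuples $(z,\gamma,\pi_1,\pi_2)\in Z\times\Omega\times\{0,1,2\}^2$ with the following properties. If $z=halt$, then $\pi_1=\pi_2=2$. Otherwise, $\pi_\ell=1$ implies $\ell=\ell(z)$ and $\gamma=a(z)$. The values $0,1,2$ of $\pi_\ell$ mean that head $\ell$ has not yet read, is reading, or has read the point. Impose these rules with $m=\infty$.
\begin{itemize}
\item[(R1)] In column $0$, the node $z$ is the first node of a path, and $\pi_1,\pi_2\le1$.
\item[(R2)] Each column has a point where $z=halt$ or $\pi_{\ell(z)}=1$.
\item[(R3)] From one column to the next, $z$ follows an edge and $\gamma$ is unchanged. Each $\pi_\ell$ makes one of the moves $0\to0$, $0\to1$, $1\to2$, $2\to2$.
\item[(R4)] Within a column, $z$ is constant and $\pi_1,\pi_2$ are nonincreasing.
\item[(R6)] Infinitely many columns have $z=halt$.
\end{itemize}

Suppose that there is a solution word of length $l$. Split $[0,1]$ into $l$ intervals with endpoints at the multiples of $1/l$, and colour them with the letters of the word. Let $z$ follow the paths $i_1,\dots,i_k$ of the solution. In each of these $2l$ columns, let head $\ell(z)$ read its next interval. Put $z=halt$ in all later columns. This picture obeys the rules and has resolution $l$.

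Conversely, take a picture that obeys the rules. The nodes $z_0,z_1,\dots$ of its columns traverse some paths $i_1,\dots,i_k$, with $k\ge1$, and then stay at $halt$. The colouring $\gamma:[0,1]\to\Omega$ is the same in all columns. For each $\varphi$, the value of $\pi_1$ starts at $0$ or $1$ and ends at $2$, so it equals $1$ in exactly one column $\nu(\varphi)$. By (R4), the map $\varphi\mapsto\nu(\varphi)$ is nondecreasing. By (R2) and the definition of $\Sigma$, its image is the set of columns with $\ell(z_\nu)=1$, and $\gamma(\varphi)=a(z_{\nu(\varphi)})$. Its level sets are therefore consecutive intervals whose colours spell $\alpha_{i_1}\cdots\alpha_{i_k}$. Adjacent letters of this word differ, so these intervals are the pieces of $\gamma$. By the same argument for head $2$, the pieces of $\gamma$ spell $\beta_{i_1}\cdots\beta_{i_k}$. We have found a solution word. If the picture has resolution $N$, this word has at most $2N+1$ letters.

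By Proposition~\ref{prop:pic}, the associated plant has a nonblocking supervisor exactly when the instance is solvable. In that case $N(G)<\infty$, and some solution word has length at most $2N(G)+1$. A computable bound on $N(G)$ would thus decide PCP by exhaustive search.
\end{proof}

For the last result we use the \emph{corridor tiling problem}. Its input is a finite set of tiles, horizontal and vertical adjacency relations, a set of allowed tiles for each of the four sides, and a width $m$ in binary. It asks whether some rectangle of width $m$, of any height, can be tiled accordingly. This problem is EXPSPACE-complete \cite{vEB}.

\begin{theorem}\label{thm:lower}
The following statements hold for plants satisfying RO and NC. The lower bounds already hold for deterministic acyclic plants with $E_o=\emptyset$ and at most three controllable events.
\begin{itemize}
\item[(a)] The existence of a nonblocking supervisor is EXPSPACE-complete. There is a family of plants with fixed $n$ and unbounded $M$ for which $N(G)$ is finite and at least $2^{\Omega(M)}$.
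\item[(b)] Under RH, the problem is NEXPTIME-complete. There is a family of plants satisfying RH, with fixed $n$ and unbounded $M$, for which $N(G)$ is finite and at least $\Omega(M)$.
\end{itemize}
\end{theorem}

\begin{proof}
Membership in the two classes is given by Theorem~\ref{thm:upper}. For the lower bounds, we apply Proposition~\ref{prop:pic} with finite $m$.

(a) Given a tiling instance, let $\Sigma$ consist of the pairs of a tile and a parity bit. By (R3), require horizontally compatible tiles and equal parities. By (R5), require vertically compatible tiles and opposite parities. By (R1), impose the four side conditions on column $0$, on column $m-1$, at $\varphi=0$ and at $\varphi=1$.

A tiling with $l$ rows gives a picture of resolution $l$. Conversely, in a picture that obeys the rules, the pieces of a column are the maximal intervals of constant parity. The parity is the same function in all columns, so all columns have the same pieces, and these are the rows of a tiling. This proves EXPSPACE-hardness. It also shows that a supervisor of resolution $N$ yields a tiling with at most $2N+1$ rows.

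Now fix the tiles $(\xi,\kappa)\in\{0,1\}^2$, made of a digit and a carry. The right neighbour of $(\xi,\kappa)$ must have carry $\xi\kappa$, and its upper neighbour must have digit $\xi+\kappa\bmod2$. Carries on the left side are $1$, digits at the bottom are $0$, and digits at the top are $1$. The rows then count modulo $2^m$. So a tiling exists, and every tiling has at least $2^m$ rows. The corresponding plants have fixed $n$, $M=\Theta(m)$ and $2^m\le2N(G)+1<\infty$.

(b) Take a nondeterministic Turing machine that halts in exponential time, and an input word. The textbook reduction \cite{Sipser}, with one group of pairs for each machine transition, gives in polynomial time an instance of PCP that is solvable exactly when the input is accepted. In that case, an accepting computation history gives a solution word. Its length is at most a number $l$ whose binary expansion is computable in polynomial time. Use the rules in the proof of Theorem~\ref{thm:undec} with $m=2l+1$, where $l$ accounts for the letters $\#$. Replace (R6) by the rule (R1) that $z=halt$ in the last column. That proof shows that a picture exists exactly when the input is accepted. There is no rule (R5), so RH holds. This proves NEXPTIME-hardness.

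Finally, let $\Sigma=\{0,1,2\}$. Impose (R2) with $A=\{1\}$ and (R3) with $D=\{(0,0),(0,1),(1,2),(2,2)\}$. A picture of resolution $m$ is obtained by giving the value $1$ to a new interval in each column. In any picture that obeys these rules, the $m$ sets $y_\nu^{-1}(1)$ are nonempty and pairwise disjoint. Hence $m\le2N(G)+1<\infty$, while $n$ is fixed and $M=\Theta(m)$.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

Under reinitialized observations, a nonblocking supervisor needs only finite memory from one observation to the next. It may, however, need a much finer clock than an observer. Without unobservable cycles, the worst-case resolution is exponential in the largest constant, and it is linear when hidden transitions reset the clock and all resets are to single values. With unobservable cycles, it has no computable bound, and the existence of a supervisor is undecidable.

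Our lower bounds use guards of the form $[d,d]$ to carry a fractional time from one time unit to another. It would be interesting to know whether the problem is decidable, with unobservable cycles, when all transitions reset the clock to zero and all guards have positive length. Forcible events and plants with several clocks are two other cases that the present proofs do not cover.

\end{document}
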